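# Consistency of Learning from Partial Labels by Score Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the consistency theorem of Cour, Sapp and Taskar (2011) for multiclass learning from candidate label sets. It states that, under a dominance condition on these sets, minimizing a convex loss on the average candidate score recovers the Bayes classifier. We give a short proof based on one operation: moving score from a wrongly predicted label to an optimal one. The risk splits into a part that is symmetric in the two labels, whose initial slope under this move is at most zero, and a remainder whose slope is negative. The proof uses no minimizers, optimality conditions or general calibration theorem, and needs no separate treatment of deterministic labels or diverging scores. For smooth losses it also gives an explicit excess risk bound.

**Keywords:** partial labels, multiclass classification, convex surrogates, consistency, excess risk bounds

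## 1. Introduction

In learning from partial labels, each training instance comes with a set of candidates that contains its unknown true label. A face in a news photograph, for example, may be known only to belong to one of the people named in the caption. Cour et al. (2011) proposed the *Convex Loss for Partial Labels* (CLPL) for such data. It rewards a high average score on the candidates and a low score on every other label. The main theoretical justification for this loss is their Proposition 5, which says that it is consistent for the ordinary 0/1 loss although true labels are never observed.

Two features make this harder to prove than its supervised counterpart. Averaging couples the scores, so the risk does not separate into binary problems. Also, the risk need not have a minimizer, even at a single input. We avoid both difficulties by showing how to improve any score function that predicts badly. This paper contributes:

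- A symmetry argument that replaces the analysis of the optimality conditions of CLPL by one inequality, valid at every score vector that predicts a suboptimal label.
- A self-contained derivation of consistency from this inequality, under the original assumptions, for arbitrary input spaces and arbitrary risk-minimizing sequences.
- An excess risk bound for smooth losses, whose constant depends on the size of the candidate sets and not on the number of labels.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results and compares our argument with the original one. Appendix A contains the complete proofs.

## 2. Related Work

We first cover consistency with partial labels, and then the sources of the techniques we use.

### 2.1 Consistency with Partial Labels

The closest work is Appendix B of Cour et al. (2011), which contains the only earlier proof of the theorem that we know of. Later results concern other losses. Cid-Sueiro (2012) and Cid-Sueiro et al. (2014) construct losses from the matrix that relates true labels to weak labels. Cabannes et al. (2020) study the infimum loss, and Feng et al. (2020) derive losses for uniformly generated candidate sets. Wen et al. (2021) and Lv et al. (2021) combine the losses of individual candidates, whereas CLPL applies a loss to their average score.

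### 2.2 Multiclass Calibration

The usual route to consistency is to verify a calibration condition at each input and then apply a general theorem of Zhang (2004) or Tewari and Bartlett (2007). Examining exact minimizers does not always suffice. Wang and Scott (2023) emphasize the problem of diverging scores and solve it for Gamma-Phi losses using limits in the extended reals. Khurana et al. (2025) give a criterion that involves only minimizers, but it requires each loss to have a nonempty compact set of them, which CLPL does not.

### 2.3 Symmetry and Descent

Exchanging two scores is a familiar device in calibration proofs (Zhang, 2004; Wang and Scott, 2023). The fact that a symmetric convex function does not increase when two coordinates move toward each other is basic in majorization theory (Marshall et al., 2011). Our splitting of a distribution into an overlap and a remainder is the one used in maximal coupling. Improving a risk by a small step in function space is standard in the analysis of boosting (Mason et al., 2000). Our contribution is to combine these ideas under the dominance condition.

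## 3. Formulation

Let $X$ be an input in a measurable space $\mathcal X$, let $Y\in\{1,\dots,L\}$ be its hidden label, and let $\mathbf Y\ni Y$ be the observed candidate set. Let $k$ be an upper bound on $|\mathbf Y|$; one can always take $k=L$. We write

$$P_{\mathbf y}(x)=P(\mathbf Y=\mathbf y\mid X=x),\qquad P_a(x)=\sum_{\mathbf y\ni a}P_{\mathbf y}(x),\qquad A(x)=\arg\max_a P_a(x).$$

Thus $A(x)$ is the set of labels most often offered as candidates at $x$. The *ambiguity degree* $\varepsilon$ is the supremum of $P(b\in\mathbf Y\mid X=x,Y=y)$ over pairs $(x,y)$ in the support and labels $b\ne y$.

Given a binary loss $\psi:\mathbb R\to\mathbb R$, the loss of a score vector $s\in\mathbb R^L$ is

$$\textbf{CLPL:}\qquad \mathcal L_\psi(s,\mathbf y)=\psi(s_{\mathbf y})+\sum_{c\notin\mathbf y}\psi(-s_c),\qquad\text{where } s_{\mathbf y}=\frac1{|\mathbf y|}\sum_{c\in\mathbf y}s_c .$$

We define the conditional risk, the risk and the optimal risk by

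$$R_x(s)=\sum_{\mathbf y}P_{\mathbf y}(x)\,\mathcal L_\psi(s,\mathbf y),\qquad R(g)=\mathbb E\big[R_X(g(X))\big],\qquad R^*=\inf_g R(g),$$

where $g$ ranges over measurable functions $\mathcal X\to\mathbb R^L$. Each $g$ defines a classifier $h_g(x)\in\arg\max_a g_a(x)$, with ties resolved by any measurable rule.

## 4. Consistency of the Convex Loss

We state the theorem, and then the inequality on which its proof rests.

### 4.1 The Consistency Theorem

**Proposition 1 (Consistency of CLPL; Cour et al., 2011)** *Assume the following, with (ii) and (iii) required for almost every $x$:*

*(i) $\psi$ is convex, differentiable, non-increasing and bounded below, and $\psi'(0)<0$.*

*(ii) $A(x)=\arg\max_a P(Y=a\mid X=x)$.*

*(iii) (Dominance) For all $a\in A(x)$, $b\notin A(x)$ and $\mathbf c\subseteq\{1,\dots,L\}\setminus\{a,b\}$,*

$$P_{\mathbf c\cup\{a\}}(x)\ge P_{\mathbf c\cup\{b\}}(x).$$

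*Then, for every sequence of score functions $g^{(m)}$,*

$$R(g^{(m)})\to R^*\quad\Longrightarrow\quad P\big(h_{g^{(m)}}(X)\ne Y\big)\to\inf_h P\big(h(X)\ne Y\big).$$

*Conditions (ii) and (iii) hold automatically if $Y$ is a function of $X$ and $\varepsilon<1$.*

Cour et al. display their conclusion as an equality between the optimal surrogate risk and the optimal 0/1 risk. That display is shorthand, since adding a constant to $\psi$ changes only one side. As their text and proof make clear, it stands for infinite-sample consistency in the sense of Zhang (2004), which is the property above. Taking $X$ constant gives its pointwise form.

The implication also holds for data-dependent $g^{(m)}$, with both limits taken in probability or both almost surely. In particular, it covers empirical risk minimization over classes $\mathcal G_m$ that grow suitably with the sample size $m$. Indeed, if $\inf_{\mathcal G_m}R\to R^*$ and the empirical risk $\hat R_m$ satisfies $\sup_{\mathcal G_m}|\hat R_m-R|\to0$, then empirical minimizers satisfy

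$$R(g^{(m)})\le\inf_{\mathcal G_m}R+2\sup_{\mathcal G_m}|\hat R_m-R|\to R^*.$$

### 4.2 Score Transfer

A *transfer* of size $t$ from label $b$ to label $a$ replaces $s$ by $s+t(e_a-e_b)$, where $e_a$ and $e_b$ are coordinate vectors. Set $\kappa=|\psi'(0)|/k>0$.

**Lemma 2 (Score transfer)** *Assume (i), and assume (iii) at $x$. If $a\in A(x)$, $b\notin A(x)$ and $s_b=\max_c s_c$, then*

$$\frac{d}{dt}R_x\big(s+t(e_a-e_b)\big)\Big|_{t=0}\le-\kappa\,\big(P_a(x)-P_b(x)\big).$$

The intuition is that dominance divides the candidate sets into two populations. The first treats $a$ and $b$ alike, so it loses nothing when their scores are brought together. The second has mass $P_a(x)-P_b(x)$ and always contains $a$ without $b$, so it gains from the transfer. Proposition 1 follows by making a small transfer at inputs where the prediction is suboptimal.

### 4.3 Comparison to the Original Proof

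Cour et al. (2011) reduce to a single input by appeal to calibration theory, and argue that a minimizer is bounded when $0<P_a<1$. They then compute the optimality conditions, subtract two of them, and analyze the equality case of the resulting inequality. Deterministic labels get a separate argument because scores may diverge. For example, with $\psi(u)=e^{-u}$, deterministic labels and $\varepsilon<1$, the optimal risk is approached only as the true score tends to $+\infty$ and all the others tend to $-\infty$.

We keep two ingredients of that proof. The direction $e_a-e_b$ corresponds to their subtraction, and the observation $s_{\mathbf y}\le s_b$ occurs in their last step. The rest simplifies in three ways:

- Symmetry accounts for all of the risk except the remainder, so we only differentiate a sum of two terms.
- The slope bound is strictly negative, so there is no equality case. Lemma 2 alone shows that no minimizer ranks a suboptimal label first, which is the conclusion of the original calculation.
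- The bound does not depend on $s$, so it does not matter whether minimizers exist. One descent step replaces the boundedness argument, the separate deterministic case and the appeal to calibration theory.

### 4.4 Excess Risk Bounds

When $\psi$ is smooth, the size of the transfer can be chosen explicitly.

**Proposition 3 (Excess risk bound)** *Assume (i) and (iii), and let $\psi'$ be $\beta$-Lipschitz. For every $g$,*

$$P\big(h_g(X)\notin\mathbf Y\big)-\inf_hP\big(h(X)\notin\mathbf Y\big)\le\frac{2k}{|\psi'(0)|}\sqrt{\beta\,\big(R(g)-R^*\big)}.$$

*If $Y$ is a function of $X$ and $\varepsilon<1$, then $P(h_g(X)\neq Y)$ is at most the right side divided by $1-\varepsilon$.*

For the squared hinge loss, used in most experiments of Cour et al. (2011), we have $\beta=|\psi'(0)|=2$. With deterministic labels, the true error is then at most $\frac{k}{1-\varepsilon}\sqrt{2(R(g)-R^*)}$.

## 5. Conclusion

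Under dominance, the distribution of candidate sets is symmetric in an optimal and a suboptimal label, apart from a remainder that favors the optimal one. A suboptimal prediction therefore always leaves room to lower the convex risk by transferring score between the two. This proves the consistency of CLPL without describing its minimizers, and gives an explicit bound for smooth losses.

## Appendix A. Proofs

Adding a constant to $\psi$ shifts every risk by an amount that does not depend on the scores, so we assume $\psi\ge0$. Then $0\le R^*\le L\psi(0)$. By (i), $\psi'$ is non-positive and non-decreasing. It is also continuous, as is the derivative of any differentiable convex function. We discard the null set of inputs on which the assumptions fail.

**Proof of Lemma 2 (Score transfer).** We omit $x$ from $P_{\mathbf y}(x)$ and $P_a(x)$, and put $\ell_{\mathbf y}(t)=\mathcal L_\psi(s+t(e_a-e_b),\mathbf y)$. Let $\mathbf y'$ be $\mathbf y$ with the labels $a$ and $b$ exchanged, and let $Q_{\mathbf y}=\min(P_{\mathbf y},P_{\mathbf y'})$. Then

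$$R_x\big(s+t(e_a-e_b)\big)=\sum_{\mathbf y}Q_{\mathbf y}\,\ell_{\mathbf y}(t)+\sum_{\mathbf y}(P_{\mathbf y}-Q_{\mathbf y})\,\ell_{\mathbf y}(t).$$

Since $Q_{\mathbf y}=Q_{\mathbf y'}$, the first sum is unchanged when the scores of $a$ and $b$ are exchanged, that is, when $t$ is replaced by $s_b-s_a-t$. It is thus convex and symmetric about $(s_b-s_a)/2\ge0$, so its derivative at $0$ is at most $0$.

By dominance, the non-negative weights in the second sum vanish unless $a\in\mathbf y$ and $b\notin\mathbf y$, and they add up to $P_a-P_b$. For each set with positive weight,

$$\ell_{\mathbf y}'(0)=\frac{\psi'(s_{\mathbf y})}{|\mathbf y|}+\psi'(-s_b)\le\frac{\psi'(0)}k=-\kappa,$$

because both terms are non-positive, and $s_{\mathbf y}\le s_b$ forces $s_{\mathbf y}\le0$ or $-s_b\le 0$. ■

**Proof of Proposition 1 (Consistency of CLPL).** Let $\mu(x)>0$ be the smallest positive number among the finitely many probabilities $P_{\mathbf y}(x)$ and differences $P_a(x)-P_b(x)$. Fix $K\ge1$ and a score function $g$ of finite risk, and let

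$$E=\{x:\ h_g(x)\notin A(x),\ \ \mu(x)\ge1/K,\ \ R_x(g(x))\le K\}.$$

At each $x\in E$ we transfer score from $b=h_g(x)$ to $a=\min A(x)$. By Lemma 2, the initial slope of $R_x$ is at most $-\kappa/K$.

One step size works for all these inputs. If $x\in E$ and $P_{\mathbf y}(x)>0$, then each term $\psi(u)$ of $\mathcal L_\psi(g(x),\mathbf y)$ is at most $K^2$. Since $\psi(u)\ge\psi'(0)u$, its argument satisfies $u\ge-M$, where $M=K^2/|\psi'(0)|$. On $[-M-1,\infty)$ the function $\psi'$ is continuous, monotone and bounded, hence uniformly continuous. Choose $t_K\in(0,1]$, independently of $g$ and $x$, so that $\psi'$ varies by at most $\kappa/(4K)$ on every subinterval of length $t_K$.

A transfer moves at most two arguments of $\psi$ in each loss, each at speed at most $1$. The slope of $R_x$ therefore stays at most $-\kappa/(2K)$ for $0\le t\le t_K$. Making the transfer of size $t_K$ on $E$, and leaving $g$ unchanged elsewhere, produces a measurable score function and shows that

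$$R^*\le R(g)-\frac{\kappa t_K}{2K}\,P(X\in E).$$

By the definition of $E$ and Markov's inequality,

$$P\big(h_g(X)\notin A(X)\big)\le\frac{2K}{\kappa t_K}\big(R(g)-R^*\big)+\frac{R(g)}K+P\big(\mu(X)<1/K\big).\tag{1}$$

Take $g=g^{(m)}$, let $m\to\infty$, and then let $K\to\infty$. This shows that the left side tends to $0$. By (ii), every label in $A(x)$ is Bayes optimal, so the left side bounds the excess 0/1 risk, and the claim follows. Since (1) holds for all $g$ at once, the same argument applies to data-dependent sequences.

Finally, suppose that $Y=y(X)$ and $\varepsilon<1$. Then $P_{y(x)}(x)=1$ and $P_b(x)\le\varepsilon$ for $b\ne y(x)$, so $A(x)=\{y(x)\}$, which is (ii). Sets that omit $y(x)$ have probability zero, which gives (iii). ■

**Proof of Proposition 3 (Excess risk bound).** We may assume $R(g)<\infty$. Let $\Delta(x)=\max_aP_a(x)-P_{h_g(x)}(x)$, so that the left side of the claim is $D=\mathbb E[\Delta(X)]$. Wherever $\Delta(x)>0$, transfer score from $h_g(x)$ to $\min A(x)$. At most two arguments move in each loss, at speed at most $1$, so by Lemma 2 the slope of $R_x$ at $t\ge0$ is at most $-\kappa\Delta(x)+2\beta t$. Integrating over $t$ and $x$ gives

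$$R^*\le R(g)-\kappa Dt+\beta t^2 .$$

The choice $t=\kappa D/(2\beta)$ yields $\kappa^2D^2\le4\beta(R(g)-R^*)$, which is the first claim. If $Y=y(X)$, then $\Delta(x)\ge1-\varepsilon$ whenever $h_g(x)\ne y(x)$, so $D\ge(1-\varepsilon)P(h_g(X)\ne Y)$. This last step reproves the deterministic case of Proposition 1 of Cour et al. (2011). ■
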